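# Reinforcement Learning with Feedback Graphs: Removing the Dependence on the State Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider episodic reinforcement learning in which every step also reveals transition samples for the out-neighbors of the current state-action pair in a directed graph. For $T$ episodes of length $H$, Dann, Mansour, Mohri, Sekhari and Sridharan proved the regret bound $\tilde O(H\sqrt{MT}+M\hat SH^2)$. Here $M$ is the mas-number of the graph, and the transition support size $\hat S$ can be as large as the number of states. In their model, we reduce the second term by a factor of $H$, and we give a second bound that is only polylogarithmic in the number of states. When dependence is confined to pairs that are always observed together, we remove the second term entirely. The regret is then $\tilde O(H\sqrt{MT})$ for every directed graph, every $T$ and adversarial initial states. As a function of $M$, $H$ and $T$, this is optimal up to logarithms.

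## 1 Introduction

Reinforcement learning (RL) is expensive when every state must be visited before the agent learns anything about it. Sensors, simulators and data augmentation lower this cost by supplying transitions that the agent did not execute. Dann et al. [4] modeled such side observations by a feedback graph. In the leading term of the regret, they replaced the number of state-action pairs by the mas-number $M$, which can be constant in a very large problem.

The state space returns in their second term, $M\hat SH^2$. With dense transitions, their bound says nothing until the number of episodes exceeds the number of states, even if every step reveals a sample for every pair. This leads us to ask:

> *Can the feedback graph alone control the regret, however many states there are?*

We give a polynomial-time algorithm that answers this question positively. Table 1 lists its guarantees. The first two need no assumption beyond those of [4]. The third is optimal and assumes *class independence* (Section 3). That assumption allows independent side observations on any directed graph, as well as data augmentation that copies a transition to equivalent pairs.

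| Simultaneous observations | Result | Regret | Nontrivial once $T$ exceeds |
|---|---|---|---|
| arbitrary | [4, Theorem 1] | $H\sqrt{MT}+M\hat SH^2$ | $M\hat SH$ |
| arbitrary | Theorem 1(a) | $H\sqrt{MT}+M\hat SH$ | $M\hat S$ |
| arbitrary | Theorem 1(a) | $H^{5/2}\sqrt{MT}+M^2H^4$ | $M^2H^3$ |
| class independent | Theorem 1(b) | $H\sqrt{MT}$ | $M$ |
| either | lower bound, Section 6 | $H\min\{T,\sqrt{MT}\}$ | |

*Table 1: Regret bounds, up to logarithmic factors.*

## 2 Background and Notation

**Episodic MDPs:** The set $\mathcal X$ of state-action pairs is finite. A pair $x$ has a reward distribution on $[0,1]$ with mean $r(x)$, and a next-state distribution $P(x)$ supported on at most $\hat S$ states. Both are unknown and do not depend on the time step. Episodes have $H$ steps. An adaptive adversary chooses the initial state $s_{k,1}$ of episode $k$. For a function $f$ on states, $Pf(x)$ and $\operatorname{Var}_x f$ denote its mean and variance under $P(x)$.

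**Values and Regret:** We index values by the number of remaining steps:
$$V^\star_0=0,\qquad Q^\star_{j+1}=r+PV^\star_j,\qquad V^\star_{j+1}(s)=\max_aQ^\star_{j+1}(s,a).$$
Note that $V^\star_{j+1}\le V^\star_j+1$. A policy may use the history of the current episode. If $\pi_k$ is played in episode $k$, the regret is
$$R(T)=\sum_{k\le T}\big(V^\star_H(s_{k,1})-V^{\pi_k}_H(s_{k,1})\big).$$
The notation $\tilde O$ hides fixed powers of $\ln(2|\mathcal X|HT/\delta)$.

## 3 Feedback Graphs and Dependent Observations

Let $G$ be a directed graph on $\mathcal X$. Write $y\to x$ if $y=x$ or $(y,x)$ is an edge. A visit to $y$ yields one reward and one next state for every $x$ with $y\to x$. The sample for $y$ itself is the actual transition. Given the past, each sample has the correct marginal distributions. Samples from the same step may be arbitrarily dependent, and the dependence may vary with the history.

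The **mas-number** $M$ is the largest number of vertices that induce an acyclic subgraph of $G$.

**Classes:** Two pairs belong to the same *class* if they have the same set $\{y:y\to x\}$. Members of a class are thus always observed together. The observations are **class independent** if, given the past, the sample vectors of the classes observed at a step are independent, and each class has a fixed joint distribution. The dependence inside a class is unrestricted.

## 4 Graph Regret Bounds Without the State Space

We describe the main learner here. Appendix A adds two simpler learners for arbitrary dependence and a rule that chooses among them. Fix $T$ and $\delta\in(0,1)$. Let $\bar H$ be the least power of two with $\bar H\ge H$, and set
$$\iota=\lceil C_0\ln(2|\mathcal X|HT/\delta)\rceil,\qquad L=1+\log_2\bar H,\qquad 0<\eta\le\frac1{96L},\qquad \kappa=\frac{24\bar H}{\eta},$$
where $C_0$ is a large absolute constant.

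**Levels.** In place of exact counts, the learner keeps a *word* $w$, which is initially empty. Its letters are *marks* $(y,i)$, where $y$ is a pair, and *raises* $[u,i]$, where $u$ is a class. The *level* $i(x)$ is the least $i\ge0$ such that $w$ contains fewer than $\iota$ marks $(y,i)$ with $y\to x$, counted with multiplicity. Put $n(x)=2^{i(x)}$.

After selecting a pair $x$, and before seeing any samples, the learner tosses a coin. With probability $1/n(x)$ it appends the mark $(x,i(x))$. After a mark it tosses no more coins in that episode. Its policy changes only between episodes. A step is *live* if a coin was tossed and gave no mark. Live steps form an initial segment of the episode and have positive level.

**Batches.** Let $\ell_m$ be the largest power of two dividing $m$. The samples of each pair are cut, in order of arrival, into disjoint segments for the levels $i=1,2,\dots$. With $n=2^i$, the segment for level $i$ consists of:

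- a reward fold of $n$ samples;
- training folds $m=1,\dots,H-1$, of $\lfloor n\ell_m/\bar H\rfloor$ samples each;
- a test fold of $n$ samples.

A pair uses only the segment for its current level. The level-$i$ segments of a class $u$ form the *batch* $b=(u,i)$. Its *multiplier* $\lambda_b$ is one plus the number of raises $[u,i]$ in $w$. We write $b(x)$ for the current batch of $x$.

**Estimates.** For a fold $X_1,\dots,X_N$, define
$$\Lambda^\theta(f)=\frac1\theta\ln\Big(\frac1N\sum_{q=1}^Ne^{\theta f(X_q)}\Big).$$
This is monotone in $f$, and $\Lambda^\theta(f+c)=\Lambda^\theta(f)+c$ for constants $c$. Let $\hat r(x)$ be $\Lambda^{1/\kappa}$ applied to the rewards in the reward fold of $x$. Let $\bar\Lambda_x$ be $\Lambda^{1/\kappa}$ on the next states in its test fold. The *test operator* is
$$(\mathcal TV)(x)=\hat r(x)+\bar\Lambda_x(V)+2\iota\kappa/n(x).$$

**Planning.** Set $V_0=0$ and $D_m=V_m-V_{m-\ell_m}$. Let $C(0)=\varnothing$ and $C(j)=\{j\}\cup C(j-\ell_j)$, so that $V_j=\sum_{m\in C(j)}D_m$. Let $\hat D_m(x)$ be $\Lambda^{\eta/\ell_m}(D_m)$ on training fold $m$ of $x$, or $\ell_m$ if that fold is empty. For $j=0,\dots,H-1$, compute
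$$
\begin{aligned}
Q_{j+1}(x)&=\hat r(x)+\sum_{m\in C(j)}\hat D_m(x)+5L\iota\lambda_{b(x)}\frac{\kappa}{n(x)},\\
V_{j+1}(s)&=\min\Big\{V_j(s)+1,\ \max\big\{V_j(s),\ \max_aQ_{j+1}(s,a)\big\}\Big\},
\end{aligned}\tag{1}
$$
with $Q_{j+1}(x)=H$ at level $0$.

> **Algorithm 1: one episode of Dyadic$(\eta)$**
>
> 1. Compute (1).
> 2. If $Q_{j+1}(x)<(\mathcal TV_j)(x)$ for some $j<H$ and some $x$ of positive level, append a raise for $b(x)$ and return to line 1.
> 3. Announce $U=V_H(s_1)$ and set a counter $c=H$.
> 4. At a state $s$ with $V_c(s)=0$, finish the episode with arbitrary fixed actions and no coins.
> 5. At any other state $s$, take the largest $j<c$ with $V_j(s)<V_c(s)$. Play an action maximizing $Q_{j+1}(s,\cdot)$, apply the marking rule, and set $c=j$.

**Theorem 1 (Regret bound).** *There is a polynomial-time algorithm, given $\mathcal X$, $G$, $H$ and $\delta$, with the following guarantees. They hold for every MDP, directed graph and choice of initial states, with probability at least $1-\delta$, simultaneously for all $T$.*

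*(a) Under arbitrary dependence,*
$$R(T)=\tilde O\Big(\min\big\{H\sqrt{MT}+M\hat SH,\ \ H^{5/2}\sqrt{MT}+M^2H^4\big\}\Big).$$

*(b) Under class independence,*
$$R(T)=\tilde O\big(H\sqrt{MT}\big).$$

The algorithm does not need to know $M$, $\hat S$, or which case applies.

The factor $\hat S$ in [4] pays for concentration that is uniform over all value functions. To avoid it, one would like the value function to be independent of the samples that evaluate it. Splitting the samples is not enough, because past samples determine which pairs are observed later. A direct union bound over all vectors of counts costs $|\mathcal X|$. Our first lemma shows that a word of length $\tilde O(M)$ describes adequate counts for all pairs at once.

**Lemma 2 (Short words suffice).** *With high probability, the following hold after every episode.*

1. *The number of marks is $K\le M\iota^2$.*
2. *Every pair $x$ of positive level has at least $\iota n(x)/8$ samples, and all levels are at most $\log_2(HT)$.*
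3. *If $n_t$ is the value of $n(x_t)$ at step $t$, then $\sum_{t\text{ live}}1/n_t\le3M\iota^2$. Each batch contributes at most $3\iota$ to this sum.*

A union bound over words still costs $M$, and charging it to each batch separately would give $M^2$. Our second lemma charges it only once. Consider a fold of $N$ samples from a distribution $p$, and a function $f$ with values in $[0,1/\theta]$. Define its *score* as the least $z\ge0$ with
$$pf+\frac\theta{12}\operatorname{Var}_pf-\frac z{N\theta}\ \le\ \Lambda^\theta(f)\ \le\ pf+2\theta\operatorname{Var}_pf+\frac z{N\theta}.\tag{2}$$
Every word defines functions $V_j$ and $D_m$ through (1). The scores of a pair under that word are those of each $D_m$ on its training fold, if nonempty, and of each $V_j$, $j<H$, on the test fold. Let $Z_b(w)$ be the largest such score on batch $b$ under any prefix of $w$, or $0$ if there is none.

**Lemma 3 (Total overfitting).** *Under class independence, with high probability every word $w$ satisfies*
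$$\sum_b\big(Z_b(w)-\iota\big)_+\le\iota|w|.$$

Lemma 3 allows a few batches to be badly wrong. This could destroy optimism, because the backup (1) is not monotone. The test in line 2 repairs this. Each failed test witnesses a large score, so Lemma 3 also bounds the number of failures. A total variance argument at every dyadic scale then gives the optimal dependence on $H$. The full proofs are in Appendices B–E.

## 5 Example Applications

**Sensors.** Consider a $d\times d$ grid with $A$ actions and dense transitions. Each step yields independent samples of the chosen action at all cells in the same row or column. Then $M=Ad$ and $\hat S=d^2$. The bound of [4] becomes nontrivial after about $Ad^3H$ episodes, and Theorem 1(b) after about $Ad$.

**Common noise.** Suppose each step draws a table of outcomes for all pairs from one fixed joint distribution, and $G$ determines which entries are shown. Given a partition of $G$ into $\mathcal C$ cliques, discard the edges between different cliques. The remaining observations are class independent, so the regret is $\tilde O(H\sqrt{\mathcal CT})$. With full feedback it is $\tilde O(H\sqrt T)$, whatever the joint distribution.

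## 6 A Matching Lower Bound

Any algorithm for $N\ge2$ Bernoulli arms has worst-case expected regret $\Omega(\min\{T,\sqrt{NT}\})$ [2]. The standard embedding transfers this to our setting.

For $M\ge4$ and $H\ge2$, take a start state with $M-2$ actions and reward zero. Each action leads at random to one of two absorbing states, which have one action each and rewards $1$ and $0$. The graph without edges has mas-number $M$, and its observations are class independent. An episode is one bandit round scaled by $H-1$, so the regret is $\Omega(H\min\{T,\sqrt{MT}\})$. Theorem 1(b), together with $R(T)\le HT$, therefore has the optimal dependence on $M$, $H$ and $T$ up to logarithms.

## 7 Related Work

The closest work is [4], and we know of no later removal of $\hat S$ for general graphs. Bounds free of the number of states were known for special structures, including aggregated states [5] and one-sided or full feedback [7]. For adversarial contexts in bandits, lower bounds in terms of the mas-number appear in [3, 13].

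Without side observations, Zhang, Ji and Du [15] used monotone backups and a recursive variance analysis to shrink lower-order terms. The first bound in Theorem 1(a) adapts their method. Zhang, Chen, Lee and Du [14] removed these terms in time-inhomogeneous MDPs by a union bound over *profiles* of counts. Lemma 3 follows that idea. Their profiles have size proportional to the number of pairs, whereas our words have length $\tilde O(M)$.

Clipping the increments of value iteration is used in [8]. A dyadic decomposition of the iterates appears in [12], where the sample complexity is linear in the number of pairs. Our marks resemble approximate counters [10], and our count of them uses the grouping argument of [4, 9]. The test fold is reused by a description-length argument, as in [6]. We also use optimism through an exponential utility [11] and a form of regret balancing [1].

## 8 Conclusion

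RL with feedback graphs needs no polynomial dependence on the number of states. Under class independence it needs no lower-order term at all. Two questions remain open. Under arbitrary dependence, we obtain the optimal leading term and the removal of $\hat S$ in separate bounds, and we do not know whether one bound can have both. Also, our results concern regret only, while [4] also bounds policy certificates.

## Appendix A. Additional Details on the Algorithm

The next two learners use the levels and marks of Section 4, without raises.

**Plain$(\eta)$.** Set $V_0=0$, $Q_{j+1}=\min\{H,\mathcal TV_j\}$ and $V_{j+1}(s)=\max_aQ_{j+1}(s,a)$, with $Q_{j+1}=H$ at level $0$. Announce $U=V_H(s_1)$. At step $h$, act greedily for $Q_{H-h+1}$.

**Rising.** This learner becomes more optimistic as the episode proceeds. Let $\tilde r(x)$ and $\tilde P(x)$ be the empirical mean reward and next-state distribution of the first $n(x)$ samples of $x$. With $K$ the current number of marks, put
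$$\gamma=H^{-2},\qquad\mu_g=(1+\gamma)^g\quad(0\le g\le4H^2),\qquad B(x)=H\sqrt{\frac\iota{n(x)}}+\frac{H^3(K+1)\iota}{n(x)}.$$
For each $g$, set $\hat W^g_0=0$ and
$$\hat Q^g_{j+1}=\min\{\mu_gH,\ \tilde r+\tilde P\hat W^g_j+\mu_gHB\},\qquad\hat W^g_{j+1}(s)=\max_a\hat Q^g_{j+1}(s,a),\tag{3}$$
with $\hat Q^g_{j+1}=\mu_gH$ at level $0$. Announce $U=\min\{H,\hat W^{2H}_H(s_1)\}$. At step $h$, act greedily for $\hat Q^{(4h-2)H}_{H-h+1}$.

**Choosing a learner.** Keep one copy of Rising, and copies of Plain$(\eta)$ and Dyadic$(\eta)$ for every $\eta=2^{-m}/(96L)$ with $0\le m\le\log_2T$. Each uses only the data from its own episodes. Its *deficit* is $\Delta=\sum_k(U_k-J_k)$, summed over those episodes, where $U_k$ is the announced value and $J_k$ the realized return. Each episode goes to a learner with the smallest deficit.

The segments up to level $i$ contain at most $(L+3)2^i\le\iota2^i/8$ samples per pair. Lemma 2 therefore guarantees that the required samples exist. If they do not, the algorithm acts arbitrarily from then on.

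The test in line 2 passes once $\lambda_{b(x)}\ge n(x)$, so the running time is polynomial. For Theorem 1(a) alone, Dyadic can be omitted. The algorithm then plays Markov policies and needs no advance knowledge of $G$.

## Appendix B. High-Probability Arguments

"With high probability" refers to union bounds over $\mathrm{poly}(|\mathcal X|HT)$ events of probability $O(e^{-\iota/c})$, for an absolute constant $c$, and to the sums over words given below. Their total is at most $\delta$ when $C_0$ is large. All words have letters of level at most $\log_2(HT)$.

Whether a pair is observed is decided before its sample is drawn. Its successive rewards are therefore i.i.d., and so are its successive next states. We extend these sequences by further independent draws. Under class independence, we may generate the interaction from independent i.i.d. sequences, one for each class and learner, drawn in advance. Then (1) is defined for every word.

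Martingale arguments use the natural filtration of the interaction. We write $\mathbb E_t$ and $\operatorname{Var}_t$ for moments given everything before the samples of step $t$. Two standard bounds follow from Ville's inequality, and both hold for all partial sums simultaneously.

- **(F1)** For adapted Bernoulli variables $X_t$ with conditional means $p_t$, with probability at least $1-2e^{-\iota/2}$, we have $\sum X_t\le2\sum p_t+\iota/2$ and $\sum p_t\le2\sum X_t+\iota$.
- **(F2)** For martingale differences with $|X_t|\le a$, with probability at least $1-e^{-\iota}$, we have $\sum X_t\le a^{-1}\sum\mathbb E_tX_t^2+a\iota$.

### B.1 Proof of Lemma 2

Fix $x$ and $i\le\log_2(HT)$. Apply (F1) to the coins tossed at level $i$ at pairs $y\to x$. If they produced $\iota$ marks, there were at least $\iota2^i/4$ such coins, and each came with a sample of $x$. This gives the sample count for level $i+1$. It also gives $2^{i+1}\le HT$, which proves part 2.

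Now fix a level. Each mark $(y,i)$ has fewer than $\iota$ earlier marks $(y',i)$ with $y'\to y$. We can therefore color the marks greedily with $\iota$ colors so that no mark points to a later mark of its color. Marks of one color have distinct vertices, since $y\to y$, and all edges among them point backward in time. Hence there are at most $M$ of them. There are at most $\iota$ levels, so $K\le M\iota^2$.

Finally, (F1) gives $\sum1/n_t\le2K+\iota$. Members of a class point to one another, so at most $\iota$ marks are made at a given class and level. Applying (F1) to those coins proves the last claim. ∎

### B.2 Scores

**Lemma 4.** *For a fixed function and an i.i.d. fold, the score satisfies $\mathbb Ee^{z/36}\le3$.*

*Proof.* Let $g=\theta(f-pf)\in[-1,1]$, $v=pg^2$ and $Y=e^g-1$. Then $g+g^2/3\le Y\le g+g^2$ and $Y^2\le3g^2$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we get
$$\mathbb Ee^{Y/36}\le e^{v/18},\qquad\mathbb Ee^{-Y/18}\le e^{-v/108}.$$
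Let $\bar Y$ be the mean over the fold. Put $z_1=N(\bar Y-2v)$ and $z_2=2N(v/6-\bar Y)$. Both satisfy $\mathbb Ee^{z_i/36}\le1$. Since $\bar Y\in[e^{-1}-1,e-1]$,
$$\min\{\bar Y/2,\,2\bar Y\}\le\ln(1+\bar Y)=\theta\big(\Lambda^\theta(f)-pf\big)\le\bar Y.$$
Thus $z\le\max\{0,z_1,z_2\}$, and the claim follows. ∎

Apply the lemma to the rewards and to the functions $V_j^\star$. Under arbitrary dependence, with high probability, every pair and positive level satisfy
$$
\begin{aligned}
r(x)-\frac{\iota\kappa}n&\le\hat r(x)\le r(x)+\eta+\frac{\iota\kappa}n,\\
-\frac{\iota\kappa}n&\le\bar\Lambda_x(V^\star_j)-PV^\star_j(x)\le\frac2\kappa\operatorname{Var}_xV^\star_j+\frac{\iota\kappa}n.
\end{aligned}\tag{4}
$$
Since $\mathcal T$ is monotone, it follows that
$$V\ge V^\star_j\quad\Longrightarrow\quad\mathcal TV\ge Q^\star_{j+1}.\tag{5}$$

**Proof of Lemma 3.** Add *queries* to the alphabet. A query names a pair and one of its at most $2H$ scores. It is evaluated under the marks and raises that precede it. The enlarged alphabet has at most $4|\mathcal X|HT$ letters.

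Fix an extended word of length $N$ whose queries refer to distinct batches. Number the reward folds $0$ and the test folds $H$. For any fixed prefix, $V_j$ and $D_j$ depend only on folds numbered below $j$. Condition on all folds numbered below $m$. The queries to folds numbered $m$ then evaluate fixed functions on independent samples.

Applying Lemma 4 for $m=H,H-1,\dots,1$ shows that the sum $\zeta$ of the queried scores satisfies $\mathbb Ee^{\zeta/36}\le3^N$. So the probability that any such extended word has $\zeta>\iota N$ is at most
$$\sum_{N\ge1}\big(12|\mathcal X|HT\,e^{-\iota/36}\big)^N.$$

Suppose none does, and take any word $w$. Let $\mathcal B$ be the set of batches with $Z_b(w)>\iota$. For each $b\in\mathcal B$, insert a query attaining $Z_b(w)$ after the appropriate prefix. Then $\sum_{b\in\mathcal B}Z_b(w)\le\iota(|w|+|\mathcal B|)$, which is the claim. ∎

### B.3 Sums over Live Steps

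From now on, sums over $t$ range over the live steps of one learner, up to the end of any episode. A *chain of range $\ell$* is a family $Y_t,Y_t'\in[0,\ell]$ with three properties:

- $Y_t$ is determined before the samples of step $t$;
- $Y_t'$ is determined after them;
- $Y'_t=Y_{t+1}$ for consecutive live steps of an episode.

**Lemma 5 (Total variance).** *For a chain of range $\ell$, let $N$ count the episodes whose last live step has $Y_t'\ne0$. With high probability, for all numbers $d_t\ge(Y_t-\mathbb E_tY_t')_+$,*
$$\sum_t\operatorname{Var}_tY'_t\le2\ell^2(N+8\iota)+4\ell\sum_td_t.$$

*Proof.* Write
$$\operatorname{Var}_tY_t'=\big(\mathbb E_tY_t'^2-Y_t'^2\big)+\big(Y_t'^2-Y_t^2\big)+\big(Y_t^2-(\mathbb E_tY_t')^2\big).$$
The middle terms telescope to at most $\ell^2N$. The last term is at most $2\ell d_t$. Since $\operatorname{Var}_t(Y_t'^2)\le4\ell^2\operatorname{Var}_tY_t'$, (F2) with $a=8\ell^2$ bounds the sum of the first terms by $\frac12\sum\operatorname{Var}_tY_t'+8\ell^2\iota$. Rearranging gives the claim. ∎

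For each learner we will exhibit a chain $\Phi$ of range $\ell\ge H$. It starts at $U_k$, ends at $0$ in every episode without a mark, and satisfies $\Phi_t\le r(x_t)+\mathbb E_t\Phi'_t+\beta_t$. Let $r_t\ge0$ be the realized reward. Telescoping gives
$$\Delta\le\ell K+\sum_t\beta_t+\sum_t\xi_t,\qquad\xi_t=r(x_t)-r_t+\mathbb E_t\Phi_t'-\Phi_t'.\tag{6}$$
When $\ell=H$, (F2) with $a=\kappa$ gives
$$\sum_t\xi_t\le\iota\kappa+\eta HT+\frac2\kappa\sum_t\operatorname{Var}_t\Phi_t'.\tag{7}$$

## Appendix C. Analysis Under Class Independence

This appendix concerns Dyadic$(\eta)$. We work on the events of Appendix B.

### C.1 Correctness of Planning

**Lemma 6.** *Under arbitrary dependence, once all tests pass, $V_j\ge V_j^\star$ for all $j\le H$. Moreover, every pair $x=(s,a)$ of positive level satisfies $\bar\Lambda_x(V_j)\le V_j(s)+1$.*

*Proof.* Both claims hold for $j=0$. Assume them for $j$. The test and (5) give $Q_{j+1}\ge Q^\star_{j+1}$, so
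$$V_{j+1}\ge\min\{V^\star_j+1,\ V^\star_{j+1}\}=V^\star_{j+1}.$$
The induction hypothesis and the test also give
$$V_{j+1}(s)\ge\min\{V_j(s)+1,\ Q_{j+1}(x)\}\ge\bar\Lambda_x(V_j)\ge\bar\Lambda_x(V_{j+1})-1.\qquad∎$$

### C.2 Tightness of Planning

For $j<H$, define
$$\sigma_j(x)=\sum_{m\in C(j)}\frac{\operatorname{Var}_xD_m}{\ell_m}.$$
We have $|C(j)|\le L-1$ and $\sum_{m\in C(j)}\ell_m=j$. By Cauchy–Schwarz, $\operatorname{Var}_xV_j\le\bar H\sigma_j(x)$.

Let $z$ be the largest score of $x$ under the current word, and let $n=n(x)$. A nonempty training fold has $N\theta=n\eta/\bar H\ge n/\kappa$. For an empty fold, $0\le D_m\le\ell_m$ gives
$$PD_m(x)+\frac{\operatorname{Var}_xD_m}{\ell_m}\le\ell_m=\hat D_m(x)\le\frac\kappa n.$$
Hence (2) yields
$$\frac\eta{12}\sigma_j(x)-(L-1)\frac{z\kappa}n\le\sum_{m\in C(j)}\hat D_m(x)-PV_j(x)\le2\eta\sigma_j(x)+L\frac{(z+1)\kappa}n,\tag{8}$$
$$-\frac{z\kappa}n\le\bar\Lambda_x(V_j)-PV_j(x)\le\frac\eta{12}\sigma_j(x)+\frac{z\kappa}n.\tag{9}$$

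**Lemma 7.** *Under class independence, the number $F$ of raises never exceeds $K$.*

*Proof.* Suppose a test fails at multiplier $\lambda$. The lower bound in (8) and the upper bound in (9) give $5L\iota\lambda<Lz+2\iota$, so $z>3\iota\lambda$. If batch $b$ has been raised $f_b\ge1$ times, its last failure had $\lambda=f_b$. Thus $Z_b(w)-\iota\ge2\iota f_b$. Lemma 3 now gives $2\iota F\le\iota(K+F)$. ∎

Let $w$ be the current word. For a live step $t$ that used batch $b$, put
$$\rho_t=L\big(Z_b(w)+7\iota\lambda_b(w)\big)\kappa/n_t.$$
Both $Z_b$ and $\lambda_b$ are nondecreasing as the word grows, so they bound the values at step $t$. The numbers $\rho_t$ enter only pathwise inequalities and need not be adapted. Observe that
$$Z_b+7\iota\lambda_b\le8\iota+(Z_b-\iota)_++7\iota(\lambda_b-1).$$
Lemmas 2, 3 and 7 therefore give
$$\sum_t\rho_t\le L\kappa\big(24M\iota^3+3\iota(2\iota K+7\iota K)\big)\le51L\kappa M\iota^4.\tag{10}$$

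### C.3 The Deficit

**Proposition 8.** *Under class independence, Dyadic$(\eta)$ has $\Delta=O(\iota\eta HT+\iota^5MH/\eta)$ after every episode.*

*Proof.* Consider a live step $t$ at $x=(s,a)$. Let $c$ be its counter, $j$ the chosen index and $s'$ the next state, and write $\sigma_t=\sigma_j(x)$. By the choice of $j$, we have $V_c(s)=V_{j+1}(s)>V_j(s)$. So (1) gives $V_c(s)\le Q_{j+1}(x)$. By (4) and (8),
$$V_c(s)\le r(x)+PV_j(x)+\beta_t,\qquad\beta_t=\eta+2\eta\sigma_t+\rho_t.\tag{11}$$
Lemma 6 and (9) also give, for every $j'<H$,
$$PV_{j'}(x)\le V_{j'}(s)+1+\rho_t.\tag{12}$$

It remains to bound $\Sigma=\sum_t\sigma_t$. For each of the $L$ scales $\ell\in\{1,2,4,\dots,\bar H\}$, let
$$E_{j,\ell}=V_j-V_{\ell\lfloor j/\ell\rfloor}\in[0,\ell].$$
Then $Y_t=E_{c,\ell}(s)$ and $Y'_t=E_{j,\ell}(s')$ form a chain of range $\ell$. Take $j'=\ell\lfloor j/\ell\rfloor$, so that $V_{j'}\le V_{\ell\lfloor c/\ell\rfloor}$. By (11) and (12),
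$$\mathbb E_tY_t'=PV_j(x)-PV_{j'}(x)\ge V_c(s)-V_{j'}(s)-d_t\ge Y_t-d_t,$$
where $d_t=3+2\eta\sigma_t+2\rho_t$.

For $m\in C(j)$ we have $D_m=E_{j,2\ell_m}-E_{j,\ell_m}$, and these $m$ have distinct values of $\ell_m$. Hence $\sigma_t\le6\sum_\ell\ell^{-1}\operatorname{Var}_xE_{j,\ell}$. Applying Lemma 5 at each scale gives
$$\Sigma\le24\bar H(T+8\iota)+24L\Big(3HT+2\eta\Sigma+2\sum_t\rho_t\Big).$$
Since $48L\eta\le\frac12$, we obtain $\eta\Sigma=O(\eta LHT+H\iota+\sum_t\rho_t)$.

Finally, apply (6) and (7) with $\Phi_t=V_c(s)$ and $\Phi_t'=V_j(s')$. The counter decreases at every live step. In an episode without a mark, this chain therefore ends at $0$, either because the counter reaches $0$ or because line 4 applies. Also $\frac2\kappa\operatorname{Var}_t\Phi_t'\le\eta\sigma_t/12$. Thus
$$\Delta=O\Big(HK+\iota\kappa+\eta LHT+\sum_t\rho_t\Big),$$
and (10) completes the proof. ∎

## Appendix D. Analysis Under Arbitrary Dependence

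### D.1 The Learner Plain

**Proposition 9.** *Plain$(\eta)$ has $U_k\ge V^\star_H(s_{k,1})$ and $\Delta=O(\eta HT+\iota^3MH/\eta+\iota^3M\hat SH)$ after every episode.*

*Proof.* By (5) and induction, $V_j\ge V_j^\star$. Let $\bar P$ be the empirical distribution of a test fold. With high probability, Bernstein's inequality gives
$$|\bar P(s'|x)-P(s'|x)|\le\sqrt{P(s'|x)\iota/n}+\iota/n$$
for all pairs, levels and successors. Sum over the support and use Cauchy–Schwarz. Every $f$ with values in $[0,H]$ then satisfies
$$|(\bar P-P)f(x)|\le\frac{\operatorname{Var}_xf}{16H}+\frac{5\hat SH\iota}n,\qquad\operatorname{Var}_{\bar P(x)}f\le2\operatorname{Var}_xf+\frac{2\hat SH^2\iota}n.$$
We also have $\bar Pf(x)\le\bar\Lambda_x(f)\le\bar Pf(x)+\kappa^{-1}\operatorname{Var}_{\bar P(x)}f$.

Take a live step with $j+1$ steps remaining. Put $v_t=\operatorname{Var}_{x_t}V_j$ and $v_t'=\operatorname{Var}_{x_t}(V_j-V_j^\star)$. Split $(\bar P-P)V_j$ into the parts for $V_j^\star$ and $V_j-V_j^\star$. Bound the first by (4), using $\operatorname{Var}_{x_t}V_j^\star\le2v_t+2v_t'$, and the second by the display above. This gives $V_{j+1}(s_t)\le r(x_t)+PV_j(x_t)+\beta_t$, where
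$$\beta_t=\eta+\frac6\kappa(v_t+v_t')+\frac{v_t'}{16H}+\frac{\iota(4\kappa+7\hat SH)}{n_t}.$$

Apply Lemma 5 to the chain given by $V$, with $d_t=1+\beta_t$. Apply it also to the chain given by $V-V^\star$, with $d_t=\beta_t$; this is valid because $V^\star_{j+1}(s_t)\ge r(x_t)+PV^\star_j(x_t)$. Both chains have $N\le K$. With $\mathcal V=2H^2(K+8\iota)+4H\sum_t\beta_t$, we get
$$\sum_tv_t\le\mathcal V+4H^2T,\qquad\sum_tv_t'\le\mathcal V.$$
Substituting and using Lemma 2 gives
$$\sum_t\beta_t\le O\big(\eta HT+\iota^3M(\kappa+\hat SH)\big)+\big(2\eta+\tfrac14\big)\sum_t\beta_t.$$
Rearrange, and apply (6) and (7) to the chain given by $V$. ∎

### D.2 The Learner Rising

**Proposition 10.** *Rising has $U_k\ge V^\star_H(s_{k,1})$ and $\Delta=O(\iota^{3/2}H^{5/2}\sqrt{MT}+\iota^5M^2H^4)$ after every episode.*

*Proof.* Define $Q^g_j$ and $W^g_j$ by (3), with $r,P$ in place of $\tilde r,\tilde P$. These functions depend on the data only through the word. They are nondecreasing in $g$, and $V_j^\star\le W^g_j\le e^4H$.

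*Scaling.* For $x=(s,a)$ of positive level,
$$\frac{Q^g_{j+1}(x)-V^\star_{j+1}(s)}{\mu_g}=\min\Big\{H-\frac{V^\star_{j+1}(s)}{\mu_g},\ \ HB(x)-\frac{V^\star_{j+1}(s)-Q^\star_{j+1}(x)}{\mu_g}+\frac{P(W^g_j-V_j^\star)(x)}{\mu_g}\Big\}.$$
At level $0$ only the first entry appears. By induction on $j$, the function $(W^g_j-V_j^\star)/\mu_g$ is nondecreasing in $g$. That is,
$$W_j^{g+1}-V_j^\star\ge(1+\gamma)(W_j^g-V_j^\star).\tag{13}$$

*Concentration.* By Hoeffding's inequality, with high probability
$$|\tilde r-r|+|(\tilde P-P)V_j^\star|\le H\sqrt{\iota/n}\qquad\text{for all }j<H.$$
For a fixed word of length $K$, the function $f=W_j^g-V_j^\star$ is deterministic, and $\operatorname{Var}_xf\le e^4H\,Pf(x)$. Bernstein's inequality gives
$$|(\tilde P-P)f(x)|\le\frac\gamma2Pf(x)+\frac{H^3(K+1)\iota}{n(x)},$$
except with probability $2\exp(-(K+1)\iota/(2e^4))$. There are at most $(|\mathcal X|HT)^K$ words of length $K$, so with high probability this holds for all words, pairs, $g$ and $j$. Combine these bounds with (13) and $1-\gamma/2\ge(1+\gamma)^{-1}$. At positive levels, whenever the indices are in range,
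$$r+PW_j^{g-1}-B\le\tilde r+\tilde PW_j^g\le r+PW_j^{g+1}+B.\tag{14}$$

*Comparison.* For $2H\le g\le4H^2-2H$ and $1\le j\le H$, we claim that
$$Q_j^{g-H-j}\le\hat Q_j^g\le Q_j^{g+H+j}.\tag{15}$$
Assume the corresponding inequalities for $\hat W_j^g$, which are trivial when $j=0$. By (14),
$$r+PW_j^{g-H-j-1}+(\mu_gH-1)B\ \le\ \tilde r+\tilde P\hat W_j^g+\mu_gHB\ \le\ r+PW_j^{g+H+j+1}+(\mu_gH+1)B.$$
Since $(1+\gamma)^H\ge1+1/H$, we have $\mu_gH-1\ge\mu_{g-H}H$ and $\mu_gH+1\le\mu_{g+H}H$. The caps in (3) increase with $g$, which also covers level $0$. This proves (15) for $j+1$. In particular, $\hat W_H^{2H}\ge W_H^0\ge V_H^\star$, which gives the claim about $U_k$.

*Telescoping.* At a live step $h$, let $j=H-h$, and let $x=(s,a)$ be the chosen pair. By (15) and the greedy choice,
$$W_{j+1}^{4(h-1)H}(s)\le\hat Q_{j+1}^{(4h-2)H}(x)\le Q_{j+1}^{4hH}(x)\le r(x)+PW_j^{4hH}(x)+e^4HB(x).$$
For $h=1$, the leftmost term may be replaced by $U_k$. So (6) applies with $\Phi_t'=W_j^{4hH}(s')$, range $e^4H$, and $\beta_t=e^4HB(x_t)$. By Cauchy–Schwarz and Lemma 2,
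$$\sum_tHB(x_t)\le H^2\sqrt{3M\iota^3HT}+3H^4(K+1)M\iota^3.$$
The maximal Azuma inequality gives $\sum_t\xi_t=O(H\sqrt{HT\iota})$. Using $K\le M\iota^2$ completes the proof. ∎

## Appendix E. Proof of Theorem 1

First fix $T$. Each of the $O(\iota)$ learners faces at most $T$ episodes with adaptively chosen initial states, so the preceding results apply to it. By Lemma 6 and Propositions 9 and 10, every learner announces $U_k\in[V_H^\star(s_{k,1}),H]$, even under arbitrary dependence.

Suppose the deficit of some learner never exceeds $\Gamma\ge0$. Any learner that is selected then has deficit at most $\Gamma$, and one episode adds at most $H$. So all deficits stay at most $\Gamma+H$. By the maximal Azuma inequality, for every $T'\le T$,
$$R(T')\le\sum_{k\le T'}(U_k-J_k)+\sum_{k\le T'}\big(J_k-V_H^{\pi_k}(s_{k,1})\big)=O\big(\iota(\Gamma+H)+H\sqrt{T\iota}\big).$$

If $T\le M$, all claims follow from $R(T)\le HT\le H\sqrt{MT}$. Otherwise the grid contains a value of $\eta$ within a factor of two of $\sqrt{M/T}/(96L)$. With this value, Propositions 9 and 10 give the two bounds in (a), and Proposition 8 gives (b).

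To cover all $T$ at once, restart the algorithm for $m=0,1,2,\dots$, with $2^m$ episodes and failure probability $\delta/2^{m+1}$ in run $m$. Summing over the runs changes only logarithmic factors. ∎
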